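# Exact Minimum Block Width for Uniform Approximation by Inner-Width-One Residual Networks in Input Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a residual network with one neuron per residual branch can be while still approximating every continuous map uniformly on compact sets. For input dimension $d_x=2$ and ReLU, LeakyReLU or ReLU-like activations, we determine the minimum block width for every output dimension $d_y$. It is $d_y+1$ for $d_y\le 3$ and $d_y$ for $d_y\ge 4$. For $d_y\le4$ this is exactly one less than the upper bound of Zhou, Zhou and Yang. In particular, scalar functions of two variables need no extra channel, and block width three is universal for maps of the plane.

The matching lower bound holds for all continuous activations. It comes from an explicit map of an annulus into $\mathbb R^3$ and a parity count of its triple points. The same example shows that ReLU multilayer perceptrons need width exactly five for maps $\mathbb R^2\to\mathbb R^3$. In arbitrary dimensions, block width $\max\{2d_x,d_y\}$ suffices.

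## 1. Introduction

### 1.1. Motivation

A residual network (ResNet) moves a state in $\mathbb R^w$ through blocks $z\mapsto z+\Phi(z)$. The dimension $w$ is its block width, and the number of neurons in $\Phi$ is its inner width. For inner width one, Zhou et al. (2026) proved that the minimum block width for $L^p$ approximation is $\max\{d_x,d_y\}$. For uniform approximation they obtained

$$
\max\{d_x,d_y\}\le w_{\min}^{\sup}\le \min\{d_x+d_y,\max\{2d_x+1,d_y\}\}. \tag{1}
$$

The two sides agree only when $d_y\ge2d_x+1$.

Their upper bound uses residual blocks to imitate diffeomorphisms, so it equals the bound available for LeakyReLU multilayer perceptrons (MLPs). But a residual block can also fold space along a hyperplane. Zhou et al. give two examples in which such non-invertible blocks help. One is a self-crossing plane curve realized at block width two. The other is a trained network of block width three that fits a two-to-one map of the plane on a grid. These examples raise three questions.

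- Are the smaller widths in these examples sufficient for all continuous targets?
- How many channels can non-invertible blocks save?
- Can they always bring the width down to $\max\{d_x,d_y\}$?

The answers are yes, at most one, and no.

### 1.2. Related Work

Lin and Jegelka (2018) proved $L^1$ universality of scalar ResNets with block width $d_x$ and inner width one. Kuehn et al. (2026) study limitations of ResNets without extra channels in certain parameter regimes. Cai (2023) uses the absolute value as a folding activation for $L^p$ approximation, and reaches width $\max\{d_x,d_y\}$ in the uniform norm with the help of a discontinuous activation.

For ReLU MLPs, Hanin and Sellke (2017) proved that width $d_x+d_y$ suffices and is optimal when $d_y=1$; see also Johnson (2019). Park et al. (2021) showed that $(d_x,d_y)=(1,2)$ needs width three. Kim et al. (2024) proved the lower bound $d_y+1$ for $d_x<d_y\le2d_x$. Hwang (2023) identified the LeakyReLU minimum width with an embedding dimension and found the value four for $(2,2)$. Chu and Weinkove (2026) showed that $d_x+d_y$ is optimal for $d_y\le d_x\in\{2,3,4,7,8\}$. For $(2,3)$, these results leave the values four and five.

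We borrow two ideas from topology. The tree of level curves of a function of two variables goes back to Kronrod (1950). Inconsistent crossings at triple points are the classical reason that a surface in $\mathbb R^3$ fails to be an *exact* projection of an embedded surface in $\mathbb R^4$ (Giller, 1982; Carter and Saito, 1998). We need an obstruction that survives every uniformly small perturbation. Akhmetiev et al. (2002) proved that exact and approximate lifting agree for generic maps of closed $n$-manifolds into $\mathbb R^{2n-1}$ when $n\ge3$, where there are no triple points.

### 1.3. Contributions of this Paper

- We prove that block width $d_y+1$ suffices when $d_x=2$ (Theorem 1), and that $\max\{2d_x,d_y\}$ suffices in all dimensions (Theorem 2). Both examples of Zhou et al. are therefore instances of universal approximation.
- We construct a map of an annulus into $\mathbb R^3$ that is not a uniform limit of projections of injective continuous maps into $\mathbb R^4$ (Theorem 3).
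- We determine the minimum block width for $d_x=2$ and all $d_y$ (Theorem 4). For ReLU and LeakyReLU we also settle $d_x=1$ (Theorem 5).
- We settle the MLP case $(2,3)$ (Theorem 6).

**Table 1.** Widths for uniform approximation when $d_x=2$. The ResNets have inner width one.

| | $d_y=1$ | $d_y=2$ | $d_y=3$ | $d_y=4$ | $d_y\ge5$ |
|---|---|---|---|---|---|
| ResNet, lower bound in (1) | 2 | 2 | 3 | 4 | $d_y$ |
| ResNet, upper bound in (1) | 3 | 4 | 5 | 5 | $d_y$ |
| **ResNet, exact (Theorem 4)** | **2** | **3** | **4** | **4** | $d_y$ |
| LeakyReLU MLP, earlier work | 3 | 4 | 4 or 5 | 5 | $d_y$ |
| **LeakyReLU MLP (Theorem 6)** | 3 | 4 | **5** | 5 | $d_y$ |

### 1.4. Organization

Section 2 collects definitions and cited results. Section 3 describes what folds can and cannot do. Section 4 proves the width theorems, and Section 5 discusses their scope. One longer proof is in Section 6.

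## 2. Preliminaries

### 2.1. Notations and Definitions

We write $\|f\|_K=\sup_{x\in K}\|f(x)\|$. The map $\pi_{n,m}:\mathbb R^n\to\mathbb R^m$ keeps the first $m$ coordinates if $m\le n$, and appends zeros otherwise. We put $S^w=\mathbb R^w\cup\{\infty\}$ and

$$\mathrm{Fold}(z_1,\dots,z_w)=(z_1,\dots,z_{w-1},|z_w|).$$

All activations in this paper are continuous.

**Definition 1 (Admissible Activations).** A function $\sigma_0$ is ReLU-like if, on every compact interval, ReLU is a uniform limit of functions $t\mapsto c\,\sigma_0(at+b)+d$. A family $\sigma$ is *admissible* if it is ReLU, LeakyReLU, or a nonempty family of piecewise $C^1$ ReLU-like functions.

### 2.2. Preliminaries on Diffeomorphisms and Planar Topology

We use Sard's theorem, parametric transversality and degree modulo two (Hirsch, 1976), together with the following standard facts. Here $B\subset\mathbb R^n$ is a closed ball.

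- **(T1)** Every smooth embedding $B\to\mathbb R^w$ has the form $\Phi\circ\pi_{n,w}$ for a diffeomorphism $\Phi$ of $\mathbb R^w$. Every smoothly embedded closed $w$-ball in $S^w$ is carried to a hemisphere by a diffeomorphism of $S^w$ (Palais, 1960).
- **(T2)** In a connected open subset of $S^w$, any point can be moved to any other by a diffeomorphism compactly supported in that subset.
- **(T3)** Call a $C^1$ immersion $B\to\mathbb R^{2n}$ *generic* if its only multiple points are finitely many transverse double points with interior preimages. Smooth generic immersions are uniformly dense in $C(B,\mathbb R^{2n})$. A $C^1$-small perturbation of a generic immersion is generic and has the same number of double points.
- **(T4)** Every embedding of a closed round disc or half-disc in $\mathbb R^2$ or $S^2$ extends to a homeomorphism of that space (the Schoenflies theorem). Every finite tree embedded in $\mathbb R^2$ is carried to a polygonal tree by a homeomorphism of $\mathbb R^2$ (Moise, 1977).
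- **(T5)** Every homeomorphism of $\mathbb R^2$ is a locally uniform limit of diffeomorphisms (Munkres, 1960).
- **(T6)** Finitely many disjoint simple closed curves cut $S^2$ into regions whose adjacency graph is a tree. Any isomorphism between the trees of two such systems is induced by a homeomorphism of $S^2$.

To see the last assertion, note that corresponding regions are spheres with equally many holes. Choose homeomorphisms between corresponding curves that respect boundary orientations, and extend them over each region.

### 2.3. Preliminaries on Residual Networks

**Definition 2 (ResNet).** A block of width $w$ and inner width one is a map

$$\mathcal B(z)=z+u\,\sigma_0(a\cdot z+b)+c,\qquad a,u,c\in\mathbb R^w,\ b\in\mathbb R,\ \sigma_0\in\sigma. \tag{2}$$

A ResNet of block width $w$ is a map $T_\beta\circ\mathcal B_L\circ\cdots\circ\mathcal B_1\circ T_\alpha$, where $T_\alpha:\mathbb R^n\to\mathbb R^w$ and $T_\beta:\mathbb R^w\to\mathbb R^m$ are affine.

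Let $\mathcal S_w$ be the set of locally uniform limits of compositions of blocks. It is closed under composition and under locally uniform limits. Padding weights with zeros shows that $G\times\mathrm{Id}\in\mathcal S_{w+k}$ whenever $G\in\mathcal S_w$.

**Definition 3 (Minimum Widths).** The number $w_{\min}^{\sup}(n,m,\sigma)$ is the least $w$ for which ResNets of block width $w$ are dense in $C(K,\mathbb R^m)$ for every compact $K\subset\mathbb R^n$. The number $\Omega(n,m)$ is the least $l$ for which the maps $\pi_{l,m}\circ E$, with $E:[0,1]^n\to\mathbb R^l$ a smooth embedding, are dense in $C([0,1]^n,\mathbb R^m)$.

**Proposition 1 (Zhou et al., 2026).**

(a) For admissible $\sigma$ and $w\ge2$, the set $\mathcal S_w$ contains all affine maps and all smooth diffeomorphisms of $\mathbb R^w$.

(b) For every $\sigma$, we have $w_{\min}^{\sup}(n,m,\sigma)\ge\max\{n,m\}$.

(c) For admissible $\sigma$, we have $w_{\min}^{\sup}(n,m,\sigma)\le\Omega(n,m)\le\min\{n+m,\max\{2n+1,m\}\}$.

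Part (a) is their Theorem 1 and Proposition 7, which build on Teshima et al. (2020) and Hwang (2023). Part (b) is their Theorem 4. Part (c) is their Proposition 6 together with the proof of their Theorem 6.

## 3. Approximation Properties of Non-Invertible Residual Blocks

In Sections 3.1 and 3.2, $\sigma$ is admissible.

### 3.1. The Ability of Folding at a Prescribed Place

**Proposition 2 (Folds and Homeomorphisms).** For $w\ge2$, we have $\mathrm{Fold}\in\mathcal S_w$. Every homeomorphism of $\mathbb R^2$ belongs to $\mathcal S_2$.

*Proof.* The identity $|t|=t+2\,\mathrm{ReLU}(-t)$ covers ReLU and ReLU-like activations. For LeakyReLU with slope $\beta>0$, $\beta\ne1$, we have

$$t-\frac{2}{1+\beta}\mathrm{LeakyReLU}_\beta(t)=\frac{\beta-1}{\beta+1}|t|,$$

and Proposition 1(a) allows us to rescale the last coordinate. The second assertion follows from Proposition 1(a) and (T5). ∎

The next proposition moves a chosen part of a compact set onto the fold hyperplane.

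**Proposition 3 (Placing the Crease).** Let $w\ge2$ and let $X\subset\mathbb R^w$ be compact. Let $Q$ be a smoothly embedded closed $w$-ball whose interior lies in the unbounded component of $\mathbb R^w\setminus X$, with $\partial Q\not\subset X$. Then there is a diffeomorphism $h$ of $\mathbb R^w$ such that

$$h(X)\subset\{z_w\ge0\},\qquad h(X)\cap\{z_w=0\}=h(X\cap Q).$$

If $w=2$ and $Q$ is only a topological disc, the same holds with a homeomorphism $h$.

*Proof.* Choose $p\in\partial Q\setminus X$. It lies in the same component of $S^w\setminus X$ as $\infty$. By (T2), some diffeomorphism $h_1$ of $S^w$ fixes $X$ pointwise and sends $\infty$ to $p$.

By (T1), some diffeomorphism $h_2$ of $S^w$ carries $Q$ onto the hemisphere $\{z_w\le0\}\cup\{\infty\}$. In the topological case, (T4) gives a homeomorphism instead. After a rotation preserving this hemisphere, we may assume $h_2(p)=\infty$. Then $h=h_2\circ h_1$ fixes $\infty$ and agrees with $h_2$ on $X$. ∎

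### 3.2. The Ability of Approximating Functions on Trees and Immersions

A *labelled tree* is a finite tree $T$ with a continuous function $\varphi:T\to\mathbb R$ that is an integer at each vertex and maps each edge homeomorphically onto an interval $[k,k+1]$.

**Proposition 4 (Functions on Trees).** For every labelled tree $(T,\varphi)$, there are an embedding $e:T\to\mathbb R^2$ with polygonal image and a map $G\in\mathcal S_2$ such that $\pi_{2,1}\circ G\circ e=\varphi$.

*Proof.* Call a labelled tree *good* if such $e$ and $G$ exist. The polygonal requirement is harmless, because by (T4) and Proposition 2 we can replace $(e,G)$ by $(h\circ e,G\circ h^{-1})$. Subtrees of good trees are good. The path $J=\varphi(T)$, with integer vertices and labelled by the identity, is good.

Suppose that $U$ is good and $v$ is a vertex of $U$. We claim that the *double* of $U$ at $v$, formed by gluing two copies of $U$ at $v$, is good. Regard $U$ as a polygonal tree in the plane, with associated map $G$. Its complement is connected, and some small triangle $Q$ meets it only at $v$. By Proposition 3, there is a homeomorphism $h$ such that $h(U)$ lies in the upper half-plane and touches the axis only at $h(v)$. The union of $h(U)$ and its mirror image is the double. The map $G\circ h^{-1}\circ\mathrm{Fold}$ gives the correct labels on both copies.

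It remains to embed $T$, preserving labels, in a tree obtained from $J$ by repeated doubling. Every such tree is a union of copies of $J$. Hence a vertex with label $k$ has a neighbour with each of the labels $k\pm1$ that lie in $J$.

Build $T$ from one vertex by adding leaves. The first vertex embeds in $J$. Suppose that the current subtree lies in $U$ and that the next leaf is attached at $v$. Double $U$ at $v$, and take the new edge from the second copy. ∎

**Proposition 5 (Unfolding Double Points).** For a closed ball $B\subset\mathbb R^n$, every continuous map $B\to\mathbb R^{2n}$ is a uniform limit of maps $G\circ\pi_{n,2n}$ with $G\in\mathcal S_{2n}$.

*Proof.* See Section 6. ∎

### 3.3. The Limit of What Folding Can Save

One extra coordinate makes every block invertible up to a small error. The coordinate serves as a register for the neuron, in the spirit of Kidger and Lyons (2020).

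**Proposition 6 (Lifting a ResNet).** For every family $\sigma$ of continuous activations,

$$w_{\min}^{\sup}(n,m,\sigma)\ge\Omega(n,m)-1.$$

*Proof.* Suppose that block width $w$ is universal. Then $w\ge\max\{n,m\}$ by Proposition 1(b). It suffices to approximate each ResNet $R$ of block width $w$ on $[0,1]^n$ by projections of smooth embeddings into $\mathbb R^{w+1}$.

After an arbitrarily small change of $R$ on the cube, its activations are smooth, $T_\alpha$ is injective, and $T_\beta=\pi_{w,m}\circ M$ with $M$ invertible and affine. To a block (2), associate the map $H_\delta(z,y)=(z',y')$ given by

$$y'=\delta y+a\cdot z+b,\qquad z'=z+u\,\sigma_0(y')+c.$$

For $\delta\ne0$ this is a diffeomorphism of $\mathbb R^{w+1}$: we recover $z$ from the second equation and then $y$ from the first. For $\delta=0$ we have $z'=\mathcal B(z)$. Put

$$E_\delta(x)=(M\times\mathrm{Id})\circ H^{(L)}_\delta\circ\cdots\circ H^{(1)}_\delta(T_\alpha x,0).$$

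This is a smooth embedding for $\delta\ne0$, and $\pi_{w+1,m}\circ E_\delta\to R$ uniformly on the cube as $\delta\to0$. ∎

## 4. Exact Minimum Block Width of ResNet

### 4.1. Upper Bounds for Uniform Approximation

The idea in the plane is that any finite system of disjoint circles becomes mirror-symmetric after a homeomorphism. A single fold then turns all closed level curves of a function into arcs.

**Theorem 1 (Upper Bound for Planar Inputs).** For admissible $\sigma$ and every $d_y\ge1$,

$$w_{\min}^{\sup}(2,d_y,\sigma)\le d_y+1.$$

*Proof.* Fix a compact $K\subset\mathbb R^2$. We may assume that the target $f$ is smooth and compactly supported. First let $d_y=1$, and fix $\eta>0$.

*Step 1: the tree of level curves.* By Sard's theorem, we can choose $c$ so that every half-integer is a regular value of $g=f/\eta+c$, regarded as a smooth function on $S^2$. The set $g^{-1}(\mathbb Z+\frac12)$ is a finite union of disjoint circles, none containing $\infty$.

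Let $T$ be the adjacency tree of this system. Let $R_v$ be the closed region corresponding to the vertex $v$, with $\infty\in R_{v_0}$. Let $\varphi(v)$ be the integer nearest to $g$ on the interior of $R_v$, so that

$$|g-\varphi(v)|\le\tfrac12\quad\text{on }R_v.$$

The labels of adjacent vertices differ by exactly one, so $\varphi$ makes $T$ a labelled tree. Take $e$ and $G$ from Proposition 4.

*Step 2: thickening the tree.* Let $N$ be a thin closed disc neighbourhood of the polygonal tree $e(T)$. Cut $N$ by one short cross-cut through each edge, at the point with half-integer label. This divides $N$ into discs $N_v$, one for each vertex. If $N$ is thin enough, then

$$|\pi_{2,1}\circ G-\varphi(v)|\le1\quad\text{on }N_v.$$

*Step 3: one fold.* Choose a homeomorphism $k:\{z_2\ge0\}\cup\{\infty\}\to N$ that sends $\infty$ to a point of $\partial N\cap N_{v_0}$ lying on no cross-cut. Under $k\circ\mathrm{Fold}:S^2\to N$, the preimage of a cross-cut is an arc together with its mirror image, hence a circle. These circles are disjoint. They cut $S^2$ into the regions $R'_v=(k\circ\mathrm{Fold})^{-1}(N_v)$, whose adjacency tree is again $T$.

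By (T6), some homeomorphism $h$ of $S^2$ carries each $R_v$ onto $R'_v$. By (T2), applied inside $R'_{v_0}$, we may assume $h(\infty)=\infty$. By (T4), the restriction of $k$ to a half-disc containing $\mathrm{Fold}(h(K))$ extends to a homeomorphism $\hat k$ of $\mathbb R^2$. Proposition 2 gives

$$G'=G\circ\hat k\circ\mathrm{Fold}\circ h\in\mathcal S_2.$$

The map $\hat k\circ\mathrm{Fold}\circ h$ sends $K\cap R_v$ into $N_v$. Hence $\|\pi_{2,1}\circ G'-g\|_K\le\frac32$. The output map $z\mapsto\eta(z_1-c)$ now gives an approximation of $f$ with error at most $3\eta/2$.

*Step 4: several outputs.* Work in $\mathbb R^2\times\mathbb R^{d_y-1}$ and start from $(x,0)$. Apply the diffeomorphism

$$(x,y)\mapsto\big(x,\ y+(f_2(x),\dots,f_{d_y}(x))\big).$$

Then apply $G'\times\mathrm{Id}$, where $G'$ is constructed for $f_1$. An affine output map reads off all $d_y$ components. ∎

**Theorem 2 (Upper Bound in All Dimensions).** For admissible $\sigma$,

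$$w_{\min}^{\sup}(d_x,d_y,\sigma)\le\max\{2d_x,d_y\}.$$

In particular, $w_{\min}^{\sup}(d_x,d_y,\sigma)=d_y$ whenever $d_y\ge2d_x$.

*Proof.* If $d_y\le2d_x$, extend the target to a ball, append zero components, and apply Proposition 5. If $d_y>2d_x$, use Proposition 1(c). The equality follows from Proposition 1(b). ∎

### 4.2. Lower Bound and Exact Values

Let $A=(\mathbb R/2\pi\mathbb Z)\times[-2,2]$, with coordinates $(\theta,r)$, and regard $A$ as a smooth annulus inside $[0,1]^2$. Define $f_*:A\to\mathbb C\times\mathbb R=\mathbb R^3$ by

$$
\zeta(\theta,r)=e^{i\theta}\big(\sin3\theta+i\sqrt3\,r\big),\qquad
f_*(\theta,r)=\big((4+\operatorname{Re}\zeta)\,e^{3i\theta},\ \operatorname{Im}\zeta\big).
$$

Since $|\zeta|<4$, the point $f_*(\theta,r)$ lies in the open half-plane at angle $3\theta$ around the vertical axis, and $\zeta$ is its position in that half-plane. Each half-plane contains three crossing segments. They pass through a common point when $\sin3\theta=0$, and one turn around the axis permutes them cyclically.

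If a fourth coordinate separated these segments, each would have to lie above the next, or each below the next. Neither is possible where all three meet. The following proof makes this argument stable under perturbation.

**Theorem 3 (Triple-Point Obstruction).** There is $\varepsilon_0>0$ with the following property. If $F:A\to\mathbb R^3$ and $s:A\to\mathbb R$ are continuous and $\|F-f_*\|_A<\varepsilon_0$, then $(F,s):A\to\mathbb R^4$ is not injective.

*Proof.* Indices $j$ are taken modulo 3, and $\omega=e^{2\pi i/3}$. Put

$$P=\{(x,y)\in A^2:\theta(y)-\theta(x)\in[\tfrac\pi2,\tfrac{5\pi}6]\},\qquad P_t=P\cap\{\theta(x)=t\},$$

$$D_j=\{x\in A:|\theta(x)-\tfrac{2\pi j}3|\le\tfrac\pi6\},\qquad D=D_0\times D_1\times D_2.$$

Thus $P_t$ is a three-dimensional box and $D$ is a six-dimensional box. On $P$ and $D$ respectively, define

$$\Delta_F(x,y)=F(x)-F(y),\qquad \Gamma_F(x_0,x_1,x_2)=\big(F(x_0)-F(x_1),\,F(x_1)-F(x_2)\big).$$

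*Step 1: double and triple points of $f_*$.* A zero of $\Delta_{f_*}$ with $\theta(x)=t$ must satisfy $\theta(y)=t+2\pi/3$ and

$$\sin3t+i\sqrt3\,r(x)=\omega\big(\sin3t+i\sqrt3\,r(y)\big).$$

Taking real and imaginary parts shows that the zero set is the circle

$$Z_*=\big\{\big((t,\sin3t),\ (t+\tfrac{2\pi}3,-\sin3t)\big):t\in\mathbb R/2\pi\mathbb Z\big\}.$$

Each $P_t$ contains exactly one zero, and this zero is nondegenerate on $P_t$. Indeed, in the coordinates (angle, position), the derivatives with respect to $r(x)$ and $r(y)$ are $(0,i\sqrt3e^{it})$ and $(0,-i\sqrt3\omega e^{it})$. The derivative with respect to $\theta(y)$ has angle component $-3$. It follows also that the kernel of $d\Delta_{f_*}$ along $Z_*$ is the tangent line of $Z_*$.

At a zero of $\Gamma_{f_*}$, both $(x_0,x_1)$ and $(x_1,x_2)$ lie in $Z_*$. So $x_1$ lies on both curves $r=\pm\sin3\theta$, and the only zero is $x_j=(2\pi j/3,0)$.

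This zero is nondegenerate too. For a kernel vector $(\dot x_0,\dot x_1,\dot x_2)$, the pairs $(\dot x_0,\dot x_1)$ and $(\dot x_1,\dot x_2)$ are tangent to $Z_*$. Thus $\dot x_1$ is tangent to two transverse curves, so it vanishes. The parametrization of $Z_*$ then gives $\dot x_0=\dot x_2=0$.

*Step 2: the choice of $\varepsilon_0$.* By compactness, there is $\varepsilon_0>0$ such that the following holds whenever $\|F-f_*\|_A<\varepsilon_0$. Every zero of $\Delta_F$ satisfies

$$|r(x)-\sin3\theta(x)|<\tfrac14,\qquad |r(y)+\sin3\theta(y)|<\tfrac14,\qquad |\theta(y)-\theta(x)-\tfrac{2\pi}3|<\tfrac\pi{12}. \tag{3}$$

Every zero of $\Gamma_F$ satisfies $|\theta(x_j)-2\pi j/3|<\pi/12$ for all $j$.

At a zero of $\Gamma_F$, all three pairs $(x_j,x_{j+1})$ therefore lie in $P$ and satisfy (3). In particular, there are no zeros on $\partial P_t$ or $\partial D$. This remains true along the straight homotopy from $f_*$ to $F$. By Step 1, both $\Delta_F|_{P_t}$ and $\Gamma_F$ have odd degree at $0$.

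*Step 3: general position.* Suppose that $(F,s)$ is injective. We use only the property

$$s(x)\ne s(y)\quad\text{at every zero }(x,y)\text{ of }\Delta_F. \tag{4}$$

Since $P$ is compact, (4) survives small uniform changes of $F$. We may therefore take $F$ smooth.

Polynomial maps of degree at most two on the plane take arbitrary values at any three distinct points. By parametric transversality, adding a suitable small one to $F$ makes $0$ a regular value of both $\Delta_F$ and $\Gamma_F$. Then $Z=\Delta_F^{-1}(0)$ is a compact one-manifold without boundary. By Step 2, the map $(x,y)\mapsto\theta(x)$ from $Z$ to the circle has degree 1 modulo two, and

$$\Gamma_F\text{ has an odd number of zeros.} \tag{5}$$

*Step 4: recording the higher point.* By (4), $Z$ is the disjoint union of the compact one-manifolds

$$Z^+=Z\cap\{s(x)>s(y)\},\qquad Z^-=Z\cap\{s(x)<s(y)\}.$$

Define $\gamma_+:Z^+\to A$ by $\gamma_+(x,y)=x$, and $\gamma_-:Z^-\to A$ by $\gamma_-(x,y)=y$. The maps $\theta(x)$ and $\theta(y)$ are homotopic on $Z$. Hence the degrees of $\theta\circ\gamma_+$ and $\theta\circ\gamma_-$ add up to 1 modulo two, and one of them is even.

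At each zero of $\Gamma_F$, the three values $s(x_j)$ are distinct by (4). If $s(x_j)$ is the largest, then $z=(x_j,x_{j+1})\in Z^+$ and $z'=(x_{j-1},x_j)\in Z^-$, and

$$\gamma_+(z)=\gamma_-(z')\in D_j. \tag{6}$$

Conversely, let $(z,z')$ satisfy (6), with common point $x$. By (3), $|\sin3\theta(x)|<1/4$, so $|\theta(x)-2\pi j/3|<\pi/12$. By (3) again, the other points of $z$ and $z'$ lie in $D_{j+1}$ and $D_{j-1}$ respectively.

The zeros of $\Gamma_F$ at which $s(x_j)$ is largest are thus in bijection with the crossings $(z,z')$ in (6). These crossings are transverse, since a nontrivial relation $d\gamma_+(\dot z)=d\gamma_-(\dot z')$ would give a nonzero kernel vector of $d\Gamma_F$.

*Step 5: each $D_j$ contains an even number of crossings.* Draw $D_j$ as a rectangle in the $(\theta,r)$-plane. Move its two vertical sides slightly inward, so that they lie at regular values of both $\theta\circ\gamma_\pm$ and still satisfy $|\sin3\theta|>1/2$. No crossing is lost.

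Over this rectangle, each of $\gamma_\pm$ consists of finitely many closed curves and arcs with ends on the vertical sides. By (3), on each side the ends of $\gamma_+$ and the ends of $\gamma_-$ lie in two disjoint intervals.

The family of even degree has an even number of ends on each side. Join these ends in pairs along that side. Close each arc of the other family by a path outside the rectangle. Neither operation creates a crossing between the two families. We now have two families of closed plane curves that cross transversally, so they cross an even number of times.

Summing over $j$, we find that $\Gamma_F$ has an even number of zeros. This contradicts (5). ∎

**Theorem 4 (Exact Minimum Block Width for $d_x=2$).** For every $d_y\ge1$,

$$\Omega(2,d_y)=\min\{d_y+2,\max\{5,d_y\}\}.$$

For admissible $\sigma$,

$$
w_{\min}^{\sup}(2,d_y,\sigma)=
\begin{cases}
d_y+1,& d_y\le3,\\
d_y,& d_y\ge4.
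\end{cases}
$$

No family of continuous activations achieves a smaller block width.

*Proof.* The upper bound for $\Omega$ is Proposition 1(c). For the lower bound, extend $f_*$ continuously to $[0,1]^2$.

Let $d_y\le3$ and suppose that $\Omega(2,d_y)\le d_y+1$. Then some embedding into $\mathbb R^{d_y+1}$ has its first $d_y$ coordinates within $\varepsilon_0$ of those of $f_*$. Insert the remaining $3-d_y$ components of $f_*$ before the last coordinate. The result is an injective map that contradicts Theorem 3.

For $d_y=4$, the target $(f_*,0)$ shows in the same way that $\Omega(2,4)\ge5$. For $d_y\ge5$, we have $\Omega(2,d_y)\ge d_y$, because the last component of $\pi_{l,d_y}$ vanishes when $l<d_y$.

By Propositions 6 and 1(b), every continuous activation family needs block width at least $\max\{\Omega(2,d_y)-1,d_y\}$. This is the stated value. Theorems 1 and 2 attain it. ∎

**Theorem 5 (Exact Minimum Block Width for $d_x=1$).** For ReLU and LeakyReLU,

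$$w_{\min}^{\sup}(1,d_y,\sigma)=\max\{2,d_y\}.$$

*Proof.* By Theorem 2, it remains to exclude block width one for $d_y=1$. Let $f$ interpolate linearly the values $0,2,1,3$ at the points $0,1,2,3$. Suppose that a ResNet $R$ of block width one satisfies $\|R-f\|_{[0,3]}<1/2$.

Let $a$ be the last minimum point and $b$ the first maximum point of $R$ on $[0,3]$. Then $a<1<2<b$, and $R(a)<R(t)<R(b)$ for $a<t<b$. So on $[a,b]$, each hidden state takes each of its two endpoint values only once.

Every block is convex or concave. A convex or concave function of a monotone continuous function is either monotone or repeats an endpoint value. By induction, all hidden states are monotone on $[a,b]$, so $R$ is nondecreasing there. This contradicts $R(1)>3/2>R(2)$. ∎

### 4.3. Difference between ResNets and MLPs in Input Dimension Two

**Theorem 6 (Minimum Width of MLPs).** MLPs with a continuous monotone activation need width at least five for uniform approximation of all continuous maps $\mathbb R^2\to\mathbb R^3$ on compact sets. For ReLU, the minimum is exactly five. For LeakyReLU and every $d_y$, the minimum width for maps $\mathbb R^2\to\mathbb R^{d_y}$ is $\min\{d_y+2,\max\{5,d_y\}\}$.

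*Proof.* Let $l\ge\max\{n,m\}$. On compact sets, an MLP $\mathbb R^n\to\mathbb R^m$ of width at most $l$ with a continuous monotone activation is a uniform limit of maps $\pi_{l,m}\circ E$, with $E:\mathbb R^n\to\mathbb R^l$ smooth and injective (Chu and Weinkove, 2026, Lemma 5.1). Theorem 3 therefore excludes width four.

Width $2+3$ suffices for ReLU (Hanin and Sellke, 2017). For LeakyReLU the minimum width equals $\Omega$ (Hwang, 2023), which Theorem 4 computes. ∎

In input dimension two, inner-width-one ResNets thus save exactly one channel over LeakyReLU MLPs when $d_y\le4$, and none when $d_y\ge5$. By Propositions 1(c) and 6, the saving is zero or one in every dimension.

## 5. Discussion

For $d_x=2$, neither side of (1) is correct in general. The upper bound is too large by one for $d_y\le4$, and the lower bound is too small by one for $d_y\in\{2,3\}$. The estimate of $\Omega$ behind (1) is exact in this dimension, so the improvement requires non-invertible blocks.

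Our upper bounds hold for every inner width, but our lower bounds are proved only for inner width one. We give no depth estimates. Theorem 1 depends on the fact that a system of disjoint circles is determined by its tree. This fails for closed surfaces in $\mathbb R^3$, so the proof does not extend to $d_x\ge3$.

## 6. Appendix: Proof of Proposition 5

Let $\mathcal M$ be the uniform closure in $C(B,\mathbb R^{2n})$ of the maps $G\circ\pi_{n,2n}$ with $G\in\mathcal S_{2n}$. It is preserved by composition on the left with elements of $\mathcal S_{2n}$.

By (T3), it suffices to show that every smooth generic immersion $f$ lies in $\mathcal M$. We use induction on the number of double points. If there are none, apply (T1) and Proposition 1(a). Otherwise, put $X=f(B)$.

*Step 1: choosing a slice.* We choose a hyperplane section $\alpha$ of $B$ that contains no preimage of a double point and separates the two preimages of at least one double point.

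If $n\ge2$, any such section will do. In this case $X$ has codimension at least two, so its complement is connected.

If $n=1$, then $X$ is a connected plane graph containing a cycle. Some edge has the unbounded face on one side and a bounded face on the other, and this edge is not a bridge. Let $\alpha=\{\tau\}$, where $f(\tau)$ is an interior point of that edge. If $\tau$ separated no pair of preimages, the images of the two components of $B\setminus\{\tau\}$ would be disjoint, and the edge would be a bridge. So $\alpha$ has the required property.

*Step 2: a ball touching the slice.* Extend $f$ to an immersion of a neighbourhood of $B$. It is injective on $\alpha$, so it embeds a thin convex neighbourhood of $\alpha$. The normal bundle over this neighbourhood is trivial. Hence there is a smooth chart $\kappa:U\to\mathbb R^{2n}$, defined on a neighbourhood $U$ of $\alpha\times\{0\}$ in $\mathbb R^n\times\mathbb R^n$, with $\kappa(x,0)=f(x)$.

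No point of $B\setminus\alpha$ maps into $f(\alpha)$. We can therefore shrink $U$ so that $\kappa(U)$ contains no double point and $\kappa^{-1}(X)\subset\{y=0\}$.

Inside $U\cap\{y_1\ge0\}$, choose a smooth closed ball containing $\alpha\times\{0\}$, for example a thin cylinder with rounded edges standing on $\{y_1=0\}$. Let $Q$ be its image under $\kappa$. If $n=1$, choose the sign of $y_1$ so that the interior of $Q$ lies in the unbounded face. Then $Q$ satisfies the hypotheses of Proposition 3, contains $f(\alpha)$, and contains no double point.

*Step 3: unfolding.* Take $h$ from Proposition 3, and let $u$ be the last coordinate of $h\circ f$. Then $u\ge0$ on $B$, $u=0$ on $\alpha$, and $u>0$ at the preimages of double points. The derivative of $u$ vanishes on $\alpha\cap\operatorname{int}B$, and by continuity on all of $\alpha$.

Obtain $\tilde f$ from $h\circ f$ by changing the sign of $u$ on one side of $\alpha$. Then $\tilde f$ is a $C^1$ immersion, and

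$$f=h^{-1}\circ\mathrm{Fold}\circ\tilde f.$$

The pairs of points identified by $\tilde f$ are exactly the pairs identified by $f$ that lie on the same side of $\alpha$. The corresponding double points remain transverse. So $\tilde f$ is generic and has fewer double points than $f$.

By (T3) and the induction hypothesis, all sufficiently close smooth $C^1$-approximations of $\tilde f$ lie in $\mathcal M$. Hence $\tilde f\in\mathcal M$. Propositions 1(a) and 2 now give $f\in\mathcal M$. ∎
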